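# Multi-group Attribution of KL Divergence at Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, Narodytska, Reingold, Sharan and Wieder introduced multi-group attribution, which asks a model of the KL divergence between two distributions to be accurate in mass, and to satisfy an approximate Pythagorean identity, on every sub-population in a family $\mathcal C$. Their main theorem derives it from multicalibration. We generalize that theorem to a weaker hypothesis, *offset calibration*, and show that this hypothesis can be learned with error $\tilde O(\log|\mathcal C|/n)$. The resulting Pythagorean error scales with the size and the divergence of each sub-population. The one-sided Pythagorean inequality, which yields the soundness and improvement guarantees, can be achieved with slack $\beta$ at a sample cost proportional to $1/\beta$. General-purpose calibration results give $1/\beta^2$ or $1/\beta^3$. We also prove lower bounds that match our sample complexity, for each of the two distributions, up to logarithmic factors.

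## 1 Introduction

Suppose that an auditor compares last year's loan applicants ($P$) with this year's ($R$). She fits importance weights $w$ that approximate $w^*(x)=R(x)/P(x)$, and reweights $P$ by $w$ to get a model $Q$ of $R$. She uses it to estimate
$$D(R\|P)=\mathbb E_{x\sim R}\Big[\log\frac{R(x)}{P(x)}\Big].$$
She then wants to know which sub-populations have changed. If the model reports a large divergence among young applicants, that report should reflect a real change among them. The same should hold for many other overlapping groups, including small ones. We study how much data such a guarantee requires.

### 1.1 Multi-group attribution

Gopalan, Narodytska, Reingold, Sharan and Wieder [GNR+22] formalized the auditor's requirement. Write $R|_C$ for $R$ conditioned on $C$, and define the *Pythagorean gap*
$$\Delta_C=D(R|_C\|P|_C)-D(R|_C\|Q|_C)-D(Q|_C\|P|_C).$$
The model $Q$ satisfies $(\alpha,\beta)$ multi-group attribution if, for every $C\in\mathcal C$,
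$$|Q(C)-R(C)|\le\alpha\qquad\text{and}\qquad|\Delta_C|\le\beta/R(C).$$
Let $\|w\|_\infty=\max_x\max(w(x),1/w(x))$. Their main result is the following.

**Theorem 1.1** ([GNR+22, Theorem 4.1]). *The weights $w$ defined by an $\alpha$-approximately multicalibrated partition satisfy $(\alpha,\,2\alpha\log\|w\|_\infty)$ multi-group attribution.*

This theorem ties $\beta$ to the multicalibration error, which is expensive to reduce: in the supervised setting, error $\alpha$ costs about $\alpha^{-3}$ samples [CLNR26]. Its bound on $|\Delta_C|$ grows like $1/R(C)$, whereas sampling error on a single group grows like $1/\sqrt{R(C)}$. The bound also does not improve on groups whose divergence is small, although those are the groups where a false report matters most.

### 1.2 The two sides of the Pythagorean property

The two sides of the bound on $\Delta_C$ play different roles. The *Pythagorean inequality* $\Delta_C\ge-\beta/R(C)$ implies
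$$D(Q|_C\|P|_C)\le D(R|_C\|P|_C)+\frac{\beta}{R(C)},\qquad D(R|_C\|Q|_C)\le D(R|_C\|P|_C)+\frac{\beta}{R(C)}.$$
These are the *soundness* and *improvement* guarantees that motivate the definition in [GNR+22]. An upper bound on $\Delta_C$ limits how conservative the model is. We therefore allow the upper side more slack.

**Definition 1.2.** Let $\alpha>0$ and $0<\beta_-\le\beta_+\le\infty$. A distribution $Q$ satisfies *$(\alpha,\beta_-,\beta_+)$ attribution* if, for every $C\in\mathcal C$,
$$|Q(C)-R(C)|\le\alpha,\qquad-\beta_-\le R(C)\Delta_C\le\beta_+.$$

The original definition is the case $\beta_-=\beta_+$.

## 2 Overview of our results

In this section $\|w^*\|_\infty\le B$ for a known $B\ge2$, and $L=\log B$. The notation $\tilde O(\cdot)$ hides polylogarithmic factors. In sample bounds, these are polylogarithmic in the bound itself and in $1/\delta$.

### 2.1 The sample complexity of attribution

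**Theorem 2.1.** *Let $\alpha\in(0,1]$, $0<\beta_-\le\beta_+\le\infty$, and*
$$\Gamma=\Big(\frac1\alpha+\frac L{\beta_-}\Big)\Big(\frac1\alpha+\frac L{\beta_+}\Big).$$

1. *There is an algorithm that draws $\tilde O(\Gamma\log(2|\mathcal C|))$ samples from $R$ and $\tilde O(B\Gamma\log(2|\mathcal C|))$ samples from $P$, and with probability $1-\delta$ outputs weights whose model satisfies $(\alpha,\beta_-,\beta_+)$ attribution. The weights are a deterministic function of $x$. Training and evaluation take time polynomial in $|\mathcal C|$ and the sample size.*
2. *Suppose that $B\ge16$ and $\alpha\le10^{-8}$. For every integer $k\ge2$ there is a family with $\log|\mathcal C|=O(k\log\Gamma)$ and VC dimension at most $k+1$ on which success with probability $2/3$ requires $\Omega(k\Gamma)$ samples from $R$ and $\Omega(Bk\Gamma)$ samples from $P$.*

Write $d=\log|\mathcal C|$. For $(\alpha,\beta)$ attribution as originally defined, the worst-case number of samples from $R$ is therefore $\tilde\Theta(d/\alpha^2+dL^2/\beta^2)$. For multiaccuracy together with the Pythagorean inequality ($\beta_+=\infty$), and $d$ at least a constant multiple of $\log\Gamma$, it is
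$$\tilde\Theta\Big(\frac d{\alpha^2}+\frac{dL}{\alpha\beta}\Big).$$
In both cases the number of samples from $P$ is $B$ times larger, up to logarithmic factors.

### 2.2 Error that scales with the sub-population

**Theorem 2.2.** *Let $n\ge2$. From $\tilde O(n)$ samples of $R$ and $\tilde O(Bn)$ samples of $P$, one can learn weights $w$ with the following property. With probability $1-\delta$, simultaneously for all $C\in\mathcal C$ and $\epsilon\in(0,1]$,*
$$|\Delta_C|\ \le\ 5\sqrt{\eta_C\operatorname{Var}_{Q|_C}(\log w)}+2L\eta_C\ \le\ \epsilon\,D(Q|_C\|P|_C)+\frac{15(L+1)\eta_C}{\epsilon},$$
*where $\eta_C=O\big(\log(n|\mathcal C|/\delta)/(nR(C))\big)$.*

Thus the Pythagorean identity holds up to a *relative* error, plus a term inversely proportional to the group's own sample size $nR(C)$. For example, suppose that $R|_C=P|_C$. Then $D(Q|_C\|P|_C)\le|\Delta_C|$, and taking $\epsilon=1/2$ shows that the divergence falsely attributed to $C$ is at most $60(L+1)\eta_C$.

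### 2.3 Comparison with earlier routes

We know of no earlier bounds of this kind for attribution, so we compare with what the strongest general calibration results would supply. One route combines Theorem 1.1 with multicalibration at the optimal supervised rate [CLNR26, NR26]. A better route applies the deterministic outcome indistinguishability theorem of Noarov and Roth [NR26, Theorem 8.2] to the problem of distinguishing $R$ from $P$, using the tests of Definition 3.1 below. The table takes $B$ fixed and $|\mathcal C|\le\operatorname{poly}(n)$, and omits logarithms.

| Route | Two-sided gap | Slack in the Pythagorean inequality, $\alpha$ fixed |
|---|---|---|
| Multicalibration | $n^{-1/3}/R(C)$ | $n^{-1/3}/R(C)$ |
| Outcome indistinguishability | $n^{-1/2}/R(C)$ | $n^{-1/2}/R(C)$ |
| This paper | $n^{-1/2}/\sqrt{R(C)}$ (Theorem 2.2) | $n^{-1}/R(C)$ (Theorem 2.1) |

### 2.4 Summary of our contributions

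1. In Section 4 we derive attribution from offset calibration, with Theorem 1.1 as a special case. We then show that raising the weights to a power slightly below one cancels the leading error in the Pythagorean inequality.
2. In Section 5 we learn deterministic offset calibrated weights at rate $1/n$, by running an online forecaster along an ordering of the domain.
3. In Section 6 we prove the lower bounds. The key step is that the Pythagorean inequality on small sets propagates to all sets.

Section 7 discusses related work. Two elementary lemmas appear in Appendix A.

## 3 Notation and Definitions

**Notation.** The domain $\mathcal X$ is finite and totally ordered, for example $\{0,1\}^D$ in lexicographic order. No sample bound depends on its size. Logarithms are natural. Running times count arithmetic operations, comparisons of points and membership queries to sets in $\mathcal C$.

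We assume that $P$ and $R$ have the same support, and set $w^*=1$ outside it. Conditional statements concern only sets of positive probability. We assume that $\mathcal X\in\mathcal C$, adding it if necessary. For a measure $M$, write $M[f]=\sum_xM(x)f(x)$.

**Weights and models.** Weights are positive functions on $\mathcal X$. A learner with only samples from $P$ cannot normalize them exactly. We therefore distinguish the measure $W=w\cdot P$, given by $W(x)=w(x)P(x)$, from the *model* $Q=W/W(\mathcal X)$. Expanding the three divergences, as in [GNR+22, Section 1.2], gives
$$\Delta_C=\mathbb E_{R|_C}[\log w]-\mathbb E_{Q|_C}[\log w].\tag{1}$$

**Offset calibration.** By (1), the relevant tests are affine functions of $\log w$ restricted to a group. We allow each test an additional error proportional to its own second moment.

**Definition 3.1.** Let $\kappa\ge0$ and $\eta,L>0$. Weights $w$ with $|\log w|\le L$ are *$(\kappa,\eta)$-offset calibrated at scale $L$* if, for every $C\in\mathcal C$ and every affine $\phi:[-L,L]\to[-1,1]$, the function $f=\mathbf 1_C\,\phi(\log w)$ satisfies
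$$R[f]-W[f]\le\kappa\,W[f^2]+\eta.\tag{2}$$

**Partitions and multicalibration.** Following [GRSW21, GNR+22], a partition $\{S_i\}$ is *$\alpha$-approximately multicalibrated* if, for all $C\in\mathcal C$,
$$\sum_iR(S_i)\,\big|R|_{S_i}(C)-P|_{S_i}(C)\big|\le\alpha.$$
Its weights equal $w_i=R(S_i)/P(S_i)$ on $S_i$.

**Lemma 3.2.** *These weights satisfy $W=Q$ and are $(0,\alpha)$-offset calibrated at every scale $L\ge\log\|w\|_\infty$.*

*Proof.* We have $W(S_i)=R(S_i)$, so $W(\mathcal X)=1$. For $f$ as in Definition 3.1,
$$R[f]-W[f]=\sum_iR(S_i)\big(R|_{S_i}(C)-P|_{S_i}(C)\big)\phi(\log w_i)\le\alpha.\qquad\square$$

## 4 Attribution from offset calibration

The following theorem generalizes Theorem 1.1. It needs no bound on $w^*$.

**Theorem 4.1.** *Let $w$ be $(\kappa,\eta)$-offset calibrated at scale $L$, and let $V_C=\operatorname{Var}_{Q|_C}(\log w)$. For every $C\in\mathcal C$,*
$$|W(C)-R(C)|\le2\sqrt{\kappa\eta\,W(C)}+\eta,\tag{3}$$
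$$R(C)\,|\Delta_C|\le2\sqrt{\kappa\eta\,W(C)\,V_C}+2\eta L.\tag{4}$$

By Lemma 3.2, the case $\kappa=0$, $\eta=\alpha$ recovers Theorem 1.1 with the same constants. We will use $\kappa=1$, where much smaller values of $\eta$ are attainable. The proof rests on rescaling the tests.

**Lemma 4.2.** *Under the hypothesis of Theorem 4.1, let $g=\mathbf 1_C\,\psi(\log w)$, where $C\in\mathcal C$ and $\psi$ is affine with $|\psi|\le M$ on $[-L,L]$. For every $t\ge M>0$,*
$$|R[g]-W[g]|\le\kappa W[g^2]/t+\eta t.\tag{5}$$
*In particular, $|R[g]-W[g]|\le2\sqrt{\kappa\eta W[g^2]}+\eta M$.*

*Proof.* Apply (2) to $\pm g/t$ and multiply by $t$. For the last claim take $t=M+\sqrt{\kappa W[g^2]/\eta}$. $\square$

*Proof of Theorem 4.1.* For (3), apply Lemma 4.2 with $g=\mathbf 1_C$ and $M=1$. For (4), take $g=\mathbf 1_C(\log w-\mathbb E_{Q|_C}[\log w])$ and $M=2L$. Then $W[g]=0$ and $W[g^2]=W(C)V_C$, while $R[g]=R(C)\Delta_C$ by (1). $\square$

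When $\kappa=1$, the test $\phi=-1/2$ in (2) gives
$$W(C)\le2R(C)+4\eta.\tag{6}$$

**Corollary 4.3.** *If $w$ is $(1,\eta)$-offset calibrated at scale $L$, then both inequalities of Theorem 2.2 hold with $\eta_C=\eta/R(C)$.*

*Proof.* If $\eta_C>1$, the first inequality follows from $|\Delta_C|\le2L$, which holds by (1). Otherwise (6) gives $W(C)\le6R(C)$, and it follows from (4) because $2\sqrt6<5$.

By Lemma A.1, $V_C\le(2L+2)D(Q|_C\|P|_C)$. The AM–GM inequality then gives
$$5\sqrt{\eta_CV_C}\le\epsilon\,D(Q|_C\|P|_C)+12.5(L+1)\eta_C/\epsilon,$$
which proves the second inequality. $\square$

### 4.1 The Pythagorean inequality from flattening

The square root in (4) comes from the quadratic term in (5). Replacing $w$ by $w^{1-\gamma}$ biases the gap upward on every group, by an amount proportional to the same quadratic term. The two effects can be made to cancel, with a single $\gamma$ for all groups.

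**Theorem 4.4.** *Let $w$ be $(1,\eta)$-offset calibrated at scale $L\ge\log2$, with $\eta\le1/4$. Let $\tau\in(0,1]$ and $\gamma=\tau/(2L)$. The model $Q'$ of $w^{1-\gamma}$ satisfies $(\alpha,\beta_-,\beta_+)$ attribution with*
$$\alpha=\tau+8\sqrt\eta,\qquad\beta_-=\frac{4\eta L}{\tau},\qquad\beta_+=15\tau L+\frac{4\eta L}{\tau}.$$

*Proof.* Note that $0<\gamma<1$, and that $W(\mathcal X)\le3$ by (6).

We begin with multiaccuracy. By (3), $|W(C)-R(C)|\le2\sqrt{3\eta}+\eta\le4\sqrt\eta$ for all $C\in\mathcal C$. The case $C=\mathcal X$ gives
$$|Q(C)-W(C)|=Q(C)\,|1-W(\mathcal X)|\le4\sqrt\eta.$$
Also $Q'/Q=w^{-\gamma}/\mathbb E_Q[w^{-\gamma}]\ge e^{-\tau}\ge1-\tau$, so $Q'$ and $Q$ are within total variation distance $\tau$. Adding the three bounds gives the claimed $\alpha$.

Now fix $C$, let $\Delta'_C$ be the gap of $Q'$, and put
$$g=\mathbf 1_C\big(\log w-\mathbb E_{Q'|_C}[\log w]\big),\qquad S=W[g^2]\le12L^2.$$
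By (1), $R(C)\Delta'_C=(1-\gamma)R[g]$. On $C$ the distribution $Q'$ is proportional to $e^{-\gamma g}W$. Hence $W[ge^{-\gamma g}]=0$, and so $W[g]=W[g(1-e^{-\gamma g})]$. We have $|\gamma g|\le\tau\le1$, and $s^2/2\le s(1-e^{-s})\le2s^2$ for $|s|\le1$. Therefore
$$\gamma S/2\le W[g]\le2\gamma S.$$
On the other hand, (5) with $t=2/\gamma\ge2L$ gives
$$|R[g]-W[g]|\le\gamma S/2+2\eta/\gamma.$$
Together these yield
$$-2\eta/\gamma\le R[g]\le\tfrac52\gamma S+2\eta/\gamma.$$
Finally, $2\eta/\gamma=4\eta L/\tau$ and $\frac52\gamma S\le15\tau L$. Multiplying $R[g]$ by $1-\gamma$ preserves both bounds. $\square$

A sharper analysis of the model in Theorem 1.1 could not give such a gain. Take two cells $H,G$ with $R(H)=1/2$ and $P(H)=1/B$. Let $C$ satisfy $P|_H(C)=P|_G(C)=R|_G(C)=1/2$ and $R|_H(C)=1/2-2\alpha$, where $\alpha<1/4$. This partition is $\alpha$-approximately multicalibrated for $\{C,\mathcal X\}$, and (1) gives $R(C)\Delta_C=-\frac\alpha2\log(B-1)$.

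## 5 Offset calibration from samples

In this section $\|w^*\|_\infty\le B$, $B\ge2$ and $L=\log B$.

**Theorem 5.1.** *For every integer $n\ge2$ and $\delta\in(0,1)$, there is an algorithm that draws $O(n\log(n/\delta))$ samples from $R$ and $O(nB\log(nB/\delta))$ samples from $P$. With probability $1-\delta$, it outputs weights that are $(1,\eta)$-offset calibrated at scale $L$, where*
$$\eta=O\Big(\frac{\log(n|\mathcal C|/\delta)}n\Big).$$
*Training and evaluation take time polynomial in $|\mathcal C|$ and the sample size.*

We prove a version for an arbitrary finite family of tests.

**Lemma 5.2.** *Let $\mathcal F$ be a finite family of functions $\mathcal X\times[1/B,B]\to[-1,1]$, each continuous in its second argument. With the sample sizes of Theorem 5.1, one can find $w:\mathcal X\to[1/B,B]$ such that, with probability at least $1-6\delta$, every $f\in\mathcal F$ satisfies*
$$R[f_w]-W[f_w]\le W[f_w^2]+\frac{8000\log(e|\mathcal F|/\delta)}n,\qquad\text{where }f_w(x)=f(x,w(x)).$$

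The usual online-to-batch conversion returns a random one of the forecaster's iterates, whereas attribution concerns a single $w$. We instead run the forecaster along $\mathcal X$, and let $w(x)$ be its forecast after it has seen the samples that precede $x$. With Poisson sample sizes, the counts at $x$ are independent of the earlier counts. The forecaster's conditional expected errors then add up to the population error of this one function $w$. Points of large mass could create large increments. Following [NR26], we control them with confidence intervals from a pilot sample.

### 5.1 The algorithm

Put $r_x=nR(x)$, $p_x=nP(x)$, $\ell_1=\log(15n/\delta)$ and $\ell_2=\log(15nB/\delta)$. Four independent samples of Poisson size provide mutually independent counts
$$\ell_1\hat r_x\sim\operatorname{Poi}(\ell_1r_x),\quad\ell_2B\hat p_x\sim\operatorname{Poi}(\ell_2Bp_x),\quad N_x\sim\operatorname{Poi}(r_x),\quad M_x\sim\operatorname{Poi}(Bp_x),$$
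for $x\in\mathcal X$. The first two form the *pilot sample* and the last two form the *main sample*.

**Intervals and bets.** From the pilot sample define
$$I_x=\big\{v\in[1/B,B]:|\sqrt{\hat r_x}-\sqrt{v\hat p_x}|\le2\big\},\qquad h_x=\max\{1,\sqrt{\hat r_x}-1\}.$$
The set $I_x$ is a closed interval, which we replace by $\{1\}$ if it is empty. Let $\theta=1/4000$ and $u_f=\theta(f+f^2/2)$. Let $g_f(x,v)$ be $u_f(x,v)$ clipped to $[-\frac1{100h_x},\frac1{100h_x}]$.

**The sweep.** For each $x$ in increasing order, do the following.

1. Let $\pi_x$ be the distribution on $\mathcal F$ with $\pi_x(f)\propto\exp(\sum_{y<x}Y_{f,y})$. Put $\bar g_x(v)=\sum_f\pi_x(f)g_f(x,v)$.
2. If $\bar g_x\ge0$ at the right endpoint of $I_x$, let $w(x)$ be that endpoint. Otherwise, if $\bar g_x\le0$ at the left endpoint, let $w(x)$ be that endpoint. In the remaining case $\bar g_x$ changes sign, and bisection finds $w(x)\in I_x$ with $|\bar g_x(w(x))|\le1/(nB)$.
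3. For each $f$, with $g=g_f(x,w(x))$, set
$$Y_{f,x}=(g-34g^2)N_x-(g+34g^2)\frac{w(x)}BM_x.$$

In all three cases of step 2,
$$\bar g_x(w(x))\,(v-w(x))\le1/n\qquad\text{for all }v\in I_x.\tag{7}$$

We have $Y_{f,x}=0$ outside the main sample, so training visits only sample points. Afterwards, steps 1 and 2 evaluate $w$ deterministically at any point.

### 5.2 Analysis

**Lemma 5.3.** *With probability at least $1-2\delta$ over the pilot sample, the following hold for every $x$:*

1. *$w^*(x)\in I_x$.*
2. *Every $v\in I_x$ satisfies $(r_x-vp_x)^2\le32(r_x+vp_x)$ and $|r_x-vp_x|\le32h_x$.*
3. *If $h_x>1$, then $h_x^2\le r_x$.*

*Proof.* Apply Lemma A.2 to each $r_x$ and each $Bp_x$, and sum the failure probabilities. With probability at least $1-2\delta$, for all $x$ and all $v\in[1/B,B]$,
$$|\sqrt{\hat r_x}-\sqrt{r_x}|\le1,\qquad|\sqrt{v\hat p_x}-\sqrt{vp_x}|\le\sqrt{v/B}\le1.$$
Item 3 is immediate, and item 1 follows from $r_x=w^*(x)p_x$. For $v\in I_x$ we get $|\sqrt{r_x}-\sqrt{vp_x}|\le4$, so
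$$|r_x-vp_x|\le4(\sqrt{r_x}+\sqrt{vp_x}).$$
Squaring gives the first bound of item 2. The second follows from $\sqrt{r_x}+\sqrt{vp_x}\le2\sqrt{\hat r_x}+4\le8h_x$. $\square$

*Proof of Lemma 5.2.* The total sample sizes are Poisson with means $n(1+\ell_1)$ and $nB(1+\ell_2)$. Since $\Pr[\operatorname{Poi}(\lambda)\ge e\lambda]\le e^{-\lambda}$, we may abort if either exceeds $e$ times its mean, at a cost of $2\delta$ in failure probability. We analyze the algorithm without this cutoff.

Fix a pilot sample for which Lemma 5.3 holds. Let $\mathbb E_x$ denote expectation given the main counts at points before $x$. These counts determine $\pi_x$ and $w(x)$. With $v=w(x)$ and $g=g_f(x,v)$, define
$$m_{f,x}=g\,(r_x-vp_x),\qquad q_{f,x}=g^2(r_x+vp_x).$$
Lemma 5.3 gives $m_{f,x}^2\le32q_{f,x}$ and $|m_{f,x}|\le0.32$.

*Moment generating functions.* Put $s=g-34g^2$ and $t=g+34g^2$. Since $|g|\le1/100$, both $s^2$ and $t^2$ are at most $2g^2$. Using $e^z-1\le z+z^2$ for $|z|\le1$, and $v\le B$, we get
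$$\begin{aligned}\log\mathbb E_x[e^{\pm Y_{f,x}}]&=r_x(e^{\pm s}-1)+Bp_x(e^{\mp tv/B}-1)\\&\le\pm(m_{f,x}-34q_{f,x})+2q_{f,x}.\end{aligned}\tag{8}$$

*No test accumulates a large score.* We have $e^{m-m^2}\le1+m$ for $m\ge-1/2$. The upper sign in (8) therefore gives $\mathbb E_x[e^{Y_{f,x}}]\le1+m_{f,x}$. By (7) and Lemma 5.3(1),
$$\sum_f\pi_x(f)\,\mathbb E_x[e^{Y_{f,x}}]\le1+p_x\,\bar g_x(w(x))\,(w^*(x)-w(x))\le1+P(x).$$
The left side is the expected factor by which the potential $\sum_f\exp(\sum_{y<x}Y_{f,y})$ changes at $x$. The final potential thus has expectation at most $|\mathcal F|\prod_x(1+P(x))\le e|\mathcal F|$. Put $\Lambda=\log(e|\mathcal F|/\delta)$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_xY_{f,x}\le\Lambda\qquad\text{for all }f.$$

*From scores to population errors.* The lower sign in (8) shows that $\exp\big(\sum_x(m_{f,x}-36q_{f,x}-Y_{f,x})\big)$ has expectation at most one. Apply Markov's inequality and a union bound over $\mathcal F$. Except with further probability $\delta$, we obtain
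$$\sum_xm_{f,x}\le36\sum_xq_{f,x}+2\Lambda\qquad\text{for all }f.\tag{9}$$

*Removing the clipping.* Fix $f$, and write $v_x=w(x)$, $u_x=u_f(x,v_x)$ and $g_x=g_f(x,v_x)$. Since $|u_x|<1/100$, we have $u_x=g_x$ unless $h_x>1$. In that case AM–GM gives
$$|u_x-g_x|=\Big(|u_x|-\frac1{100h_x}\Big)_+\le25h_xu_x^2,$$
and Lemma 5.3 gives $|u_x-g_x|\,|r_x-v_xp_x|\le800h_x^2u_x^2\le800r_xu_x^2$. As $g_x^2\le u_x^2$, inequality (9) implies
$$\sum_xr_x(u_x-836u_x^2)\le\sum_xv_xp_x(u_x+836u_x^2)+2\Lambda.$$
Now $836u_x^2\le836\cdot\frac94\theta^2f_w(x)^2\le\frac\theta2f_w(x)^2$. So the left side is at least $n\theta R[f_w]$, and the sum on the right is at most $n\theta W[f_w+f_w^2]$. Dividing by $n\theta$ proves the lemma. $\square$

*Proof of Theorem 5.1.* Let $\mathcal F$ consist of the tests $\mathbf 1_C(x)\phi(\log v)$, where $C\in\mathcal C$, $\phi$ is affine, and $\phi(-L),\phi(L)$ are multiples of $1/(2n)$ in $[-1,1]$. Then $|\mathcal F|\le(4n+1)^2|\mathcal C|$. Apply Lemma 5.2 with $\delta/6$ in place of $\delta$, and call its additive error $\eta_0$.

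The constant test $-1/2$ gives $W(\mathcal X)\le2+4\eta_0$. Every affine $\phi:[-L,L]\to[-1,1]$ is uniformly within $1/(4n)$ of one on the grid. Passing to the grid changes $R[f]-W[f]-W[f^2]$ by at most $(1+3W(\mathcal X))/(4n)\le4\eta_0$. Hence (2) holds with $\kappa=1$ and $\eta=5\eta_0$.

Each $\bar g_x$ is $O(B)$-Lipschitz, so bisection takes $O(\log(nB))$ steps. This gives the running time. $\square$

Theorem 2.2 follows from Theorem 5.1 and Corollary 4.3. For Theorem 2.1, define
$$a=\min\{\alpha,\beta_+/L\},\qquad b=\min\{\alpha,\beta_-/L\}.\tag{10}$$
Then $b\le a\le\alpha$ and $1/(ab)\le\Gamma\le4/(ab)$.

*Proof of Theorem 2.1(1).* Use Theorem 5.1 with $n=O\big(\frac1{ab}\log\frac{2|\mathcal C|}{ab\delta}\big)$ to get $(1,ab/400)$-offset calibrated weights. Apply Theorem 4.4 with $\tau=a/20$. The three resulting parameters are at most
$$\frac{9a}{20}\le\alpha,\qquad\frac{bL}5\le\beta_-,\qquad\frac{3aL}4+\frac{bL}5\le\beta_+.\qquad\square$$

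**Families of bounded VC dimension.** Suppose that $\mathcal C$ has VC dimension $k\ge1$. Draw $m=\lceil nB\rceil$ further points from $P$, and keep $\mathcal X$ together with one set for each trace of $\mathcal C$ on these points. By Sauer's lemma there are at most $(m+1)^k$ traces. By the $\epsilon$-net theorem [HW87] for symmetric differences, with probability $1-\delta$ every $C$ and its representative $C'$ satisfy
$$P(C\triangle C')=O\big((k\log m+\log(1/\delta))/m\big).$$
Since $R,W\le BP$, replacing $C$ by $C'$ changes $R[f]-W[f]-W[f^2]$ by at most $3BP(C\triangle C')$. So our upper bounds hold with $k\log(nB)$ in place of $\log|\mathcal C|$.

## 6 (No) Attribution from fewer samples

The following theorem implies Theorem 2.1(2).

**Theorem 6.1.** *Let $B\ge16$, $\alpha\le10^{-8}$, $k\ge2$, and let $a,b$ be as in (10). There is a family $\mathcal C$ of VC dimension at most $k+1$, with $\log|\mathcal C|=O(k\log(2a/b))$, for which the following holds. Any algorithm that achieves $(\alpha,\beta_-,\beta_+)$ attribution with probability $2/3$ whenever $\|w^*\|_\infty\le B$ uses $\Omega(k/(ab))$ samples from $R$ and $\Omega(Bk/(ab))$ samples from $P$. Each bound holds even if the other distribution is known, and the algorithm may output arbitrary positive weights.*

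**The instances.** Let $m=2\lceil ka/b\rceil$, and let $\mathcal X$ be the disjoint union of two sets $H,G$ of size $m$. The family $\mathcal C$ consists of $H$, $\mathcal X$ and all sets of size at most $k$. It has at most $(8ea/b)^k+2$ members. Only two of them have more than $k$ points, so it shatters no set of size $k+2$.

Put $\tau=4\cdot10^5a\le1/32$. Split $H$ into $m/2$ pairs, and let $\sigma\in\{\pm1\}^H$ take opposite values within each pair. For $x\in G$, let $R(x)=1/(2m)$ and $P(x)=(1-1/B)/m$. For $x\in H$ we use two families:
$$\text{(I)}\quad R(x)=\frac{1+\tau\sigma_x}{2m},\ \ P(x)=\frac1{Bm};\qquad\quad\text{(II)}\quad R(x)=\frac1{2m},\ \ P(x)=\frac{1-\tau\sigma_x}{Bm}.$$
In both families $R(H)=R(G)=1/2$, $P(H)=1/B$ and $\|w^*\|_\infty\le B$. Moreover,
$$\log w^*=\text{const}+L_0\mathbf 1_H+\xi,\qquad L_0=\log(B-1)\ge\max\{2,L/2\},\qquad|\xi|\le2\tau.\tag{11}$$

We will show that on these instances attribution forces $Q$ to be close to $R$ in total variation. The first step holds for any distributions of full support.

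**Lemma 6.2.** *Let $\beta\ge0$ and $k\ge2$. If $R(C)\Delta_C\ge-\beta$ for all sets of size at most $k$, then every nonempty $Y\subseteq\mathcal X$ satisfies*
$$R(Y)\Delta_Y\ge-\beta\max\Big\{1,\frac{|Y|-1}{k-1}\Big\}.$$

*Proof.* By (1),
$$F(Y):=R(Y)Q(Y)\Delta_Y=\sum_{x,y\in Y}R(x)Q(y)\log\frac{w(x)}{w(y)},\tag{12}$$
and the diagonal terms vanish. Suppose that $s=|Y|>k$, and let $C$ be a uniformly random $k$-subset of $Y$. Then $\mathbb E[F(C)]=\frac{k(k-1)}{s(s-1)}F(Y)$ and $\mathbb E[Q(C)]=\frac ksQ(Y)$. Taking expectations in $F(C)\ge-\beta Q(C)$ proves the claim. $\square$

**Lemma 6.3.** *On every instance above, $(\alpha,\beta_-,\beta_+)$ attribution implies $\|Q-R\|_1\le1700a$.*

*Proof.* Scale $w$ so that $Q=w\cdot P$. Write $\nu=Q-R$ and $T=\|\nu\|_1$.

If $b=\alpha$, then $a=\alpha$ and $|\mathcal X|=4k$. Every set is then a disjoint union of at most four members of $\mathcal C$, so $T\le8a$. We may therefore assume that $\beta_-=bL$. Since $|\mathcal X|\le8ka/b$, Lemma 6.2 gives
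$$R(Y)\Delta_Y\ge-16aL\qquad\text{for all nonempty }Y\subseteq\mathcal X.\tag{13}$$

*The total masses of $H$ and $G$.* We claim that $\nu(G)=-\nu(H)\le98a$. If $a=\alpha$, this follows from multiaccuracy on $H$. Otherwise $\Delta_{\mathcal X}\le\beta_+=aL$. Expanding (1) over $H$ and $G$ gives
$$\Delta_{\mathcal X}=R(H)\Delta_H+Q(G)\Delta_G+\nu(G)\big(\mathbb E_{Q|_H}[\log w]-\mathbb E_{R|_G}[\log w]\big).$$
By (13), the first two terms sum to at least $-48aL$. Multiaccuracy gives $Q(H),Q(G)\in[1/4,3/4]$. By Jensen's inequality and $R|_G=P|_G$,
$$\mathbb E_{Q|_H}[\log w]\ge\log\frac{Q(H)}{P(H)}\ge\log\frac B4\ge\frac L2,\qquad\mathbb E_{R|_G}[\log w]\le\log\frac{Q(G)}{P(G)}\le0.$$
So if $\nu(G)>0$, then $\nu(G)L/2\le49aL$. This proves the claim.

*The masses of subsets.* Let $Y=A\cup A'$ be nonempty, with $A\subseteq H$ and $A'\subseteq G$. Substitute $\log w=\log w^*+\log(Q/R)$ into (12). The second summand contributes
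$$-R(Y)Q(Y)\big(D(R|_Y\|Q|_Y)+D(Q|_Y\|R|_Y)\big)\le0.$$
In the contribution of the first summand, antisymmetry lets us replace $Q(y)$ by $\nu(y)$. By (13) and (11),
$$-16aL\le F(Y)\le\sum_{x,y\in Y}R(x)\nu(y)\log\frac{w^*(x)}{w^*(y)}\le L_0\big(R(A)\nu(A')-R(A')\nu(A)\big)+4\tau T.$$
Hence
$$R(A')\nu(A)-R(A)\nu(A')\le\zeta:=32a+2\tau T.$$
Let $H^+=\{x\in H:\nu(x)>0\}$ and $G^-=\{x\in G:\nu(x)<0\}$. The choices $(A,A')=(H^+,G)$ and $(H,G^-)$, together with the claim, give
$$\nu(H^+)\le2\zeta+98a,\qquad-\nu(G^-)\le2\zeta+98a.$$
Therefore
$$T=2\nu(H^+)-2\nu(G^-)+2\nu(G)\le8\zeta+588a=844a+16\tau T.$$
Since $\tau\le1/32$, we get $T\le1688a$. $\square$

*Proof of Theorem 6.1.* We decode $\sigma$ from the output $w$. The values of $P$ on $G$ do not depend on $\sigma$, so we can rescale $w$ to make $W(G)=1/2$. Then $W=Q/(2Q(G))$. If the algorithm succeeds, then $Q(G)\ge1/4$ and $|1-2Q(G)|\le\|Q-R\|_1$. Lemma 6.3 gives
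$$\|W-R\|_1\le3\|Q-R\|_1\le5100a.$$

At the first point $x$ of each pair, guess $\sigma_x=1$ if $w(x)>B/2$, and guess $-1$ otherwise. In both families $R(x)-\frac B2P(x)=\tau\sigma_x/(2m)$, so each wrong guess contributes at least $\tau/(2m)$ to $\|W-R\|_1$. On success, the fraction of wrong guesses is at most $20400a/\tau<1/15$. For every $\sigma$, the expected fraction is thus at most $1/3+1/15=2/5$.

Assouad's lemma [Tsy09, Theorem 2.12] states that if flipping any one coordinate changes the law of the data by at most $t$ in total variation, then for some $\sigma$ the expected fraction of errors is at least $(1-t)/2$. Here the coordinates are the $m/2$ pairs. So some flip changes the law by at least $1/5$. By Pinsker's inequality, the two laws have KL divergence at least $2/25$.

In family (I), $P$ is fixed, and each sample from $R$ contributes
$$\frac\tau m\log\frac{1+\tau}{1-\tau}\le\frac{3\tau^2}m$$
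to this divergence. In family (II), $R$ is fixed, and each sample from $P$ contributes at most $6\tau^2/(Bm)$. Since $m/\tau^2=\Omega(k/(ab))$, both bounds follow. $\square$

## 7 Related work and discussion

The closest work is [GNR+22], to which we owe the problem, the identity (1), and the notions of soundness and improvement. It builds on multicalibrated partitions [GRSW21] and on multicalibration [HKRR18]. Testing only against affine functions of the prediction is the idea behind degree-two multicalibration [GKSZ22]. Definition 3.1 applies such tests to $\log w$ and adds a quadratic offset, in the spirit of [LRS15]. Raising importance weights to a power below one is a standard way to reduce variance under covariate shift [Shi00]. We have not seen it used to enforce a Pythagorean inequality on overlapping groups.

The sample complexity of supervised multicalibration was determined in [CLNR26]. Noarov and Roth [NR26] attained it with deterministic predictors. They also obtained deterministic outcome indistinguishability for a finite family $\mathcal A$ of tests, with additive error $\epsilon$, from $\tilde O(\log|\mathcal A|/\epsilon^2)$ samples. We borrow their restriction of forecasts to confidence intervals. They too order the domain, which they do to build cells for rounding a randomized predictor. Our sweep needs no rounding, and gives an error that depends on each test's second moment. Its forecasting step is defensive forecasting [VTS05], and its quadratic correction follows second-order exponential weights [CMS07, Win17]. Guarantees that adapt to group size are known for supervised multi-group learning [TH22], and fast rates for that problem are studied in [SCGS26]. Those results concern excess risk.

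Our results are statistical, and we have not optimized constants or run experiments. The algorithm enumerates $\mathcal C$ or a cover of it, whereas the algorithm used in [GNR+22] needs only a weak agnostic learner. Okoroafor [Oko26] shows that, for multicalibration, access through an optimization oracle can cost additional samples. We do not know whether the rates of Theorem 2.1 are attainable with such an oracle. Our lower bound concerns the Pythagorean inequality, and does not rule out a faster rate for soundness or improvement alone.

## References

- [CLNR26] N. Collina, J. Lu, G. Noarov, A. Roth. The sample complexity of multicalibration. arXiv:2604.21923.
- [CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- [GKSZ22] P. Gopalan, M. P. Kim, M. Singhal, S. Zhao. Low-degree multicalibration. arXiv:2203.01255.
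- [GNR+22] P. Gopalan, N. Narodytska, O. Reingold, V. Sharan, U. Wieder. KL divergence estimation with multi-group attribution. arXiv:2202.13576.
- [GRSW21] P. Gopalan, O. Reingold, V. Sharan, U. Wieder. Multicalibrated partitions for importance weights. arXiv:2103.05853.
- [HKRR18] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- [HW87] D. Haussler, E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- [LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
- [NR26] G. Noarov, A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.
- [Oko26] P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.
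- [SCGS26] H. Sun, E. Chzhen, L. Ganassali, G. Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198.
- [Shi00] H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 2000.
- [TH22] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.
- [Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [VTS05] V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- [Win17] O. Wintenberger. Optimal learning with Bernstein online aggregation. *Machine Learning*, 2017.

## A Additional Lemmas and Proofs

Both lemmas are standard in kind. We prove them in the forms used above.

### A.1 A lemma for Section 4

**Lemma A.1.** *If $|\log w|\le L$, then $\operatorname{Var}_{Q|_C}(\log w)\le(2L+2)D(Q|_C\|P|_C)$.*

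*Proof.* We first check that $t^2\le(2+t_+)(t-1+e^{-t})$ for all real $t$. For $t\le0$, this is $e^{-t}\ge1-t+t^2/2$. For $t\ge0$, it is equivalent to $(2+t)e^{-t}-2+t\ge0$. That function vanishes at zero and has derivative $1-(1+t)e^{-t}\ge0$.

Now take $t=\log(Q|_C/P|_C)=\log w-\log\mathbb E_{P|_C}[w]$, which is at most $2L$. Since $\mathbb E_{Q|_C}[e^{-t}]=1$,
$$\operatorname{Var}_{Q|_C}(\log w)\le\mathbb E_{Q|_C}[t^2]\le(2L+2)\,\mathbb E_{Q|_C}[t-1+e^{-t}]=(2L+2)D(Q|_C\|P|_C).\qquad\square$$

### A.2 A lemma for Section 5

**Lemma A.2.** *Let $s\ge0$, $\ell\ge1$ and $\ell\hat s\sim\operatorname{Poi}(\ell s)$. Then $\Pr\big[|\sqrt{\hat s}-\sqrt s|>1\big]\le15se^{-\ell}$.*

*Proof.* The case $s=0$ is trivial. Otherwise, let $J(t)=t\log(t/s)-t+s$. The Chernoff bound gives $\Pr[\hat s\ge t]\le e^{-\ell J(t)}$ for $t\ge s$, and $\Pr[\hat s\le t]\le e^{-\ell J(t)}$ for $0\le t\le s$. The inequality $\log z\ge1-1/z$ at $z=\sqrt{t/s}$ shows that $J(t)\ge(\sqrt t-\sqrt s)^2$.

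If $s\ge e^{-2}$, the probability is therefore at most $2e^{-\ell}\le2e^2se^{-\ell}\le15se^{-\ell}$. If $s<e^{-2}$, the event requires $\hat s>1$. This has probability at most
$$e^{-\ell J(1)}\le(es)^\ell\le es\cdot e^{-(\ell-1)}\le15se^{-\ell}.\qquad\square$$
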